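# The Size of Lagrange Regular Descriptions of Closed Sets by Continuously Differentiable Cone Constraints

Claude

*Autonomous unpublished manuscript*

We ask how many continuously differentiable constraints, ordered by an arbitrary closed convex cone, are needed to describe a closed set in $E_n$ so that the Kuhn–Tucker conditions hold at every minimum of every objective with $\alpha$-Hölder gradient. Both the functions and the cone may be fitted to the set. For $n\ge3$ and $0<\alpha<1$ we construct a compact set which needs at least $(n-2)(1-\alpha)/(4\alpha)$ constraints, and we show that the worst case lies between $n/(15\alpha)$ and $4n/\alpha$. In the plane 17 constraints suffice for any prescribed modulus of continuity. This yields a characterization of the closed plane sets having a continuously differentiable description which satisfies the constraint qualification of Bazaraa and Goode everywhere.

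## 1. Introduction

The existence of Lagrange multipliers depends on how the feasible set is described. Bazaraa and Goode [1], extending work of Gould and Tolle [2] (see also Guignard [3]), found the weakest qualification under which a given system of cone constraints has multipliers for every differentiable objective. For a fixed system their result cannot be improved. Since they admit an arbitrary cone, however, one may hope to repair an irregular system by choosing other functions and another cone for the same set. We study the cost of this repair.

For convex programs, changing the cone is a known remedy; see Borwein and Wolkowicz [4]. Perturbing the constraints, as in Bolte, Hochart, and Pauwels [5], can give regularity but changes the set. Closest to our question is the quadratic lifting behind augmented lagrangians and the representation of lower-$C^2$ functions [6, Chaps. 10, 11]. It shows that $n+2$ constraints suffice for any closed set if the objectives have Lipschitz gradients. The corresponding Hölder classes of functions were studied by Daniilidis and Malick [7]. We know of no published bounds for our question when $\alpha<1$.

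Section 2 states the lower bound and gives a construction of the same order. The main difficulty is that the constraints are chosen after the set, and their gradients may have an arbitrarily bad modulus of continuity. Section 3 overcomes this by a volume estimate in the space of multipliers. Section 4 shows that the size stays bounded in the plane. It also exhibits a compact plane set for which no differentiable description satisfies the qualification of [1] everywhere.

## 2. The Main Result

We write $E_n$ for Euclidean space, $u\cdot v$ for the inner product, and $C^*$ for the polar of a cone $C$. The cone of tangents to $S$ at $x$ is $T(S,x)$. For $g:E_n\to E_m$ the gradient $\nabla g(x)$ is an $n\times m$ matrix, and
$$Rg(x,y)=g(y)-g(x)-\nabla g(x)^{\mathsf T}(y-x).$$

DEFINITION. A *description of size $m$* of a nonempty closed set $S\subset E_n$ consists of a differentiable map $g:E_n\to E_m$ and a closed convex cone $C\subset E_m$ with $S=\{x:g(x)\in C\}$. It is a *$C^1$ description* if $\nabla g$ is continuous. A *multiplier* for a pair $(x,v)\in S\times E_n$ is a vector $u$ such that
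$$u\in C^*,\qquad u\cdot g(x)=0,\qquad \nabla g(x)u=v.$$
The set of $v$ for which $(x,v)$ has a multiplier is denoted by $M(x)$.

Equality constraints are included, since $C$ may have empty interior. The Kuhn–Tucker conditions read $-\nabla f(x)\in M(x)$. A description is *Lagrange regular at $x$* if they hold for every $f$ which is differentiable at $x$ and has a minimum over $S$ there. By [1, Theorem 3], with the abstract set taken to be $E_n$, this is equivalent to $T^*(S,x)\subset M(x)$. The opposite inclusion always holds.

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We call $v$ an *$\omega$-normal* at $x\in S$ if, for some $L$,
$$v\cdot(y-x)\le L|y-x|\,\omega(|y-x|)\qquad(y\in S).\tag{1}$$
It is enough to require this for $y$ near $x$. A description is *$\omega$-regular* if $M(x)$ contains all $\omega$-normals at each $x\in S$. The Kuhn–Tucker conditions then hold at every local minimum of every objective whose gradient has modulus $O(\omega)$.

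For $\omega(r)=r^\alpha$ we say *$\alpha$-normal* and *$\alpha$-regular*. Conversely, if the Kuhn–Tucker conditions hold at the minima of all objectives with $\alpha$-Hölder gradient, then the description is $\alpha$-regular. To see this, take $f(y)=L|y-x|^{1+\alpha}-v\cdot y$.

Our constructions use the following form of the quadratic lifting. Say that a $C^1$ map $w:E_n\to E_p$ *supports* $(x,v)$ if there are $\mu\in E_p$ and $L$ such that
$$v\cdot(y-x)\le\mu\cdot Rw(x,y)+L|y-x|^2\qquad(y\in S\text{ near }x).\tag{2}$$

PROPOSITION. *If $w:E_n\to E_p$ is bounded and $C^1$, then $S$ has a $C^1$ description of size $n+2+p$ in which every pair supported by $w$ has a multiplier.*

*Proof.* Put $g(y)=(1,y,|y|^2,w(y))$, and let $C$ be the closed convex cone generated by $g(S)$. For $z\notin S$ the function $\operatorname{dist}(z,S)^2-|y-z|^2$ is linear in $g(y)$, nonpositive on $S$, and positive at $z$. Hence $g(z)\notin C$.

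Since $w$ is bounded, increasing $L$ makes (2) valid on all of $S$. The left side of (2) minus the right side then has the form $u\cdot g(y)$, and $u$ is a multiplier for $(x,v)$. ∎

The proof of our main theorem is given in Section 3.

THEOREM 1. *Let $n\ge3$ and $0<\alpha<1$. There is a compact set $S\subset E_n$ such that every $\alpha$-regular $C^1$ description of $S$ has size*
$$m\ge\frac{(n-2)(1-\alpha)}{4\alpha}.$$

We add four remarks.

1. The functions and the cone may depend on $S$ in any way. No bound on the multipliers is assumed.

2. The bound applies in particular to $C^1$ descriptions which satisfy the qualification of [1] at every point.

3. The proof uses only $g(S)\subset C$ and the existence of multipliers. Take a union of widely separated translates of the sets for $\alpha=1/2,1/3,\dots$. This closed subset of $E_3$ has no $\omega$-regular $C^1$ description of any size for $\omega(r)=1/\log(e+1/r)$.

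4. The proof uses continuity of $\nabla g$. We do not know whether the bound holds for merely differentiable descriptions.

Let $m(n,\alpha)$ be the least $m$ such that every nonempty closed subset of $E_n$ has an $\alpha$-regular $C^1$ description of size at most $m$. The next theorem determines its order. The proof reuses coordinates at widely separated scales, as in Assouad [8], and cancels the resulting interactions by a paraproduct in the sense of Bony [9].

THEOREM 2. *For $0<\alpha<1$ we have $m(n,\alpha)\le2n\lfloor1/\alpha\rfloor+n+3$. If $n\ge3$, then*
$$\frac n{15\alpha}\le m(n,\alpha)\le\frac{4n}\alpha.$$

*Proof.* Let $q=\lfloor1/\alpha\rfloor$. Since $q\alpha>1-\alpha$, there is $a\in(0,\alpha)$ with $\gamma=q\min(a,1-a)>1-\alpha$. For a large $\lambda$ and $j\ge0$ put $\lambda_j=\lambda^j$ and
$$U_j(s)=\lambda_j^{-a}e^{-\mathrm i\lambda_js},\qquad G_j(s)=\lambda_j^{a-1-\alpha}e^{\mathrm i\lambda_js}.$$
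Congruences below are modulo $q$. The functions
$$W_p=\sum_{j\equiv p}G_j\quad(0\le p<q),\qquad \Pi=\sum_{l<j,\ l\equiv j}U_lG_j$$
are bounded and $C^1$, because these series and their derivatives converge uniformly. For fixed real $t$ define
$$H_t(s)=\operatorname{Re}\Big[\Pi(s)-\sum_{p}\Big(\sum_{l\equiv p}U_l(t)\Big)W_p(s)\Big].$$
Collecting the terms containing $G_j$ gives
$$H_t(s)=\sum_j\Big[-\lambda_j^{-1-\alpha}\cos\lambda_j(s-t)+\operatorname{Re}\big(V_j(s)G_j(s)\big)\Big],$$
where
$$V_j(s)=\sum_{l<j,\ l\equiv j}\big(U_l(s)-U_l(t)\big)-\sum_{l>j,\ l\equiv j}U_l(t).$$
For large $\lambda$, summing geometric series yields
$$|V_j(t)|\le2\lambda^{-\gamma}\lambda_j^{-a},\qquad |V_j'|\le2\lambda^{-\gamma}\lambda_j^{1-a},\qquad |V_j''|\le2\lambda^{-\gamma}\lambda_j^{2-a}.$$
Let $r=|s-t|$. The identity
$$R(VG)(t,s)=V(t)RG(t,s)+G(t)RV(t,s)+(V(s)-V(t))(G(s)-G(t))$$
now gives
$$|R(V_jG_j)(t,s)|\le12\lambda^{-\gamma}\min(\lambda_j^{-\alpha}r,\ \lambda_j^{1-\alpha}r^2).$$

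For $0<r\le1$ choose $N$ with $\lambda_Nr\le1<\lambda_{N+1}r$. The sum of the last bounds over $j$ is at most
$$24\lambda^{-\gamma}(\lambda_N^{1-\alpha}r^2+\lambda_{N+1}^{-\alpha}r)\le48\lambda^{1-\alpha-\gamma}\lambda_N^{1-\alpha}r^2.$$
The cosine terms have nonnegative remainders, and the $N$th is at least $\lambda_N^{1-\alpha}r^2/3$. Thus, for a sufficiently large fixed $\lambda$,
$$RH_t(t,s)\ge\tfrac16\lambda_N^{1-\alpha}r^2\ge\tfrac16\lambda^{\alpha-1}r^{1+\alpha}.$$

Let $w(y)$ consist of $\sum_l\operatorname{Re}\Pi(y_l)$ and the real and imaginary parts of all $W_p(y_l)$, $1\le l\le n$. Then $\sum_lH_{x_l}(y_l)$ is linear in $w(y)$, and its remainder at $x$ dominates a positive multiple of $|y-x|^{1+\alpha}$ near $x$. So $w$ supports every $\alpha$-normal, and the proposition gives the upper bounds.

A single point requires $m\ge n$. Averaging this with Theorem 1, with weights $1/5$ and $4/5$, gives $m(n,\alp)\ge(n-2)/(5\alpha)\ge n/(15\alpha)$. ∎

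## 3. Proof of Theorem 1

We first define the pieces from which $S$ is built, and then prove three lemmas. Put $k=n-2$ and write points of $E_n$ as $(t,z)\in E_k\times E_2$. Let $K$ be the largest integer with $K\alpha<1$, and let $J=kK$.

Given $0<\tau\le1/J$, put $\kappa=\frac12\sin\tau$. For $1\le a\le J$ define
$$\nu_a=(\cos a\tau,\sin a\tau),\qquad d_a=(\sin(a+1)\tau,-\cos(a+1)\tau).$$
Then $\nu_a\cdot d_a=2\kappa$, and $\nu_a\cdot d_b\le0$ for $b<a$. Let $\theta(s)$ be the distance from $s$ to the even integers.

DEFINITION. For $i\ge1$ put $\rho=4^{-i}$, $\delta=\rho^i$, and $r_j=\rho\delta^j$. The $i$th *block* consists of the *base* $[2\rho,3\rho]^k\times\{0\}$ and $J$ finite *sheets*. For $a=(j-1)k+l$, with $1\le j\le K$ and $1\le l\le k$, sheet $a$ consists of the points
$$x_a(t)=\big(t,\ h_a[1+\theta(t_l/r_{j-1})]\,d_a\big),\qquad t\in[2\rho,3\rho]^k\cap r_j\mathbb Z^k,$$
where $h_a=\kappa^ar_{j-1}r_j^\alpha$. The pairs $(x_a(t),(0,\nu_a))$ and their points are called *marked*. A *cluster* is the union of the origin, called its *apex*, and all blocks with $i\ge i_0$. Its *axis* is $(0,\nu_1)$.

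Marked points are isolated in the cluster. Taking $i_0$ large and $\tau$ small makes the cluster arbitrarily small and its marked normals arbitrarily close to the axis.

Every marked pair $(x,v)$ satisfies
$$v\cdot(y-x)\le|y-x|^{1+\alpha}\qquad(y\text{ in the cluster}).\tag{3}$$
Indeed, if $x=x_a(t)$, then $v\cdot x\ge2\kappa h_a$. Write $y=(t',z')$. There are four cases.

- If $y$ is the apex, a base point, or a point on a sheet $b<a$ of the same block, then $v\cdot y\le0$.
- On a sheet $b>a$ of the same block, $v\cdot y\le2h_b\le2\kappa h_a$.
- At another point of the same sheet, $|t'-t|\ge r_j$ and $v\cdot(y-x)\le r_j^\alpha|t'-t|$.
- In another block, with parameter $\rho'$, we have $|z'|\le(\rho')^{1+\alpha}$ and $|t'-t|\ge\rho'$.

The last estimate also proves (3) when $x$ is the apex and $v$ is the axis.

The first lemma supplies bounded multipliers.

LEMMA 1. *There is a compact $S\subset E_n$ with the following property. For every $\alpha$-regular $C^1$ description of $S$, there is a congruent copy of a cluster in $S$ whose marked pairs have uniformly bounded multipliers.*

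*Proof.* Let $S_1$ be a cluster, and call its marked pairs the first generation. Suppose that $S_q$ has been constructed and that the marked points of generation $q$ are isolated in it. For each pair $(x,v)$ of that generation put
$$\sigma(x)=\min\{1,\operatorname{dist}(x,S_q\setminus\{x\})\}.$$
Attach a congruent copy of a cluster with apex $x$ and axis $v$. Choose it so that its points are within $4^{-q}\sigma(x)^2$ of $x$ and its marked normals are within the same distance of $v$. This gives $S_{q+1}$. The new marked points are isolated in $S_{q+1}$.

We claim that all marked pairs of generations at most $q$ satisfy
$$v\cdot(y-x)\le L_q|y-x|^{1+\alpha}\qquad(y\in S_q),$$
with $L_q$ bounded. By (3) we may take $L_1=1$.

Consider a marked pair $(x',v')$ and a point $y'$ at stage $q+1$. Collapse each new cluster to its apex and its normals to its axis, obtaining $(x,v)$ and $y$ at stage $q$. If $x=y$, then either $x'=y'$ or (3) applies. Otherwise put $d=|y-x|$ and $\epsilon=4^{-q}$. Then
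$$|x'-x|,\ |y'-y|\le\epsilon\min(d,d^{1+\alpha}),\qquad |v'-v|\le\epsilon d^\alpha.$$
Hence $v'\cdot(y'-x')\le(L_q+3\epsilon)d^{1+\alpha}$, and we may take
$$L_{q+1}=(L_q+3\epsilon)(1-2\epsilon)^{-2}.$$
This sequence is bounded, which proves the claim.

Let $S$ be the closure of $\bigcup S_q$, and let $\Lambda$ be the closure of the set of all marked pairs. Both are compact, and $v$ is an $\alpha$-normal to $S$ at $x$ for every $(x,v)\in\Lambda$.

Fix an $\alpha$-regular $C^1$ description. The pairs in $\Lambda$ having a multiplier of norm at most $N$ form a closed set. By Baire's theorem one of these sets contains a nonempty relatively open subset $O$ of $\Lambda$.

Choose a marked pair $(x,v)\in O$. The first sheets of the cluster attached at $x$ supply marked pairs $(x',v)$ with $x'\to x$ and $\sigma(x')\le|x'-x|$. For $x'$ close enough to $x$, all marked pairs of the cluster attached at $x'$ lie in $O$. ∎

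Fix such a description, of size $m$, and work in the coordinates of the cluster given by Lemma 1. After multiplying $g$ by a positive constant, its marked pairs have multipliers in
$$U=\{u\in C^*:|u|\le1\}.$$
Choose $L\ge1$ so that, on the convex hull of the cluster,
$$|g(t,z)-g(t',z')|\le L(\|t-t'\|_\infty+|z-z'|).$$
Put $G(t)=g(t,0)$ and $F(u,t)=-u\cdot G(t)$. Then $F(u,t)\ge0$ when $u\in U$ and $(t,0)$ is a base point.

Consider the $i$th block. A *$j$-cube* is one of the closed grid cubes of side $r_j$ in $[2\rho,3\rho]^k$. Let $B$ be the unit ball of $E_m$. For a $j$-cube $Q$ define
$$P(Q)=\{u\in U:F(u,t)\le2Lr_j\text{ for all }t\in Q\},$$
$$A(Q)=P(Q)-P(Q)+\delta B,\qquad \|\xi\|_Q=\max_{u\in A(Q)}u\cdot\xi.$$
The set $P(Q)$ is compact and convex and contains $0$. Also $\delta B\subset A(Q)\subset3B$. If $Q'\subset Q$ is a $(j+1)$-cube, then $P(Q')\subset P(Q)$, because $2Lr_{j+1}+Lr_j\le2Lr_j$. Below, $c$ denotes positive constants independent of $i$ and of the cubes.

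We use two standard facts about convex sets in $E_m$; see [10].

- If $P$ is compact and convex, with centroid $p$ in its affine hull, then $p-P\subset m(P-p)$. Consequently $p+(P-P)/(m+1)\subset P$.
- If $A$ is an origin-symmetric convex body with polar body $A^\circ$, then $\operatorname{vol}A\cdot\operatorname{vol}A^\circ$ lies between positive constants depending only on $m$.

The next lemma is in the spirit of the cap coverings of Ewald, Larman, and Rogers [11]. The idea of playing a body against its polar appears in Arya, da Fonseca, and Mount [12].

LEMMA 2. *Suppose that a $(j-1)$-cube $Q$ contains points $s_1,\dots,s_N$ with $\|G(s_a)-G(s_b)\|_Q\ge r_j$ for $a\ne b$. Then some $j$-cube $Q'\subset Q$ satisfies*
$$\operatorname{vol}A(Q')\le cN^{-1/2}\operatorname{vol}A(Q).$$

*Proof.* Choose $j$-cubes $Q_a\subset Q$ containing $s_a$, allowing repetitions. Write $A=A(Q)$, $A_a=A(Q_a)$, and $D_a=P(Q_a)-P(Q_a)$. Put
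$$\eta=\min_a\frac{\operatorname{vol}A_a}{\operatorname{vol}A},\qquad\lambda=\frac1{2(m+1)}.$$
Let $p_a$ be the centroid of $P(Q_a)$. The sets $p_a+\lambda A_a$ lie in $2A$. Comparing volumes, some point belongs to $N'\ge(\lambda/2)^m\eta N$ of them. Number these $1,\dots,N'$.

For $a\le N'$ there is $q_a\in p_a+\lambda D_a$ within $\lambda\delta$ of the common point. Thus
$$|q_1-q_a|\le\delta,\qquad q_a+\lambda D_a\subset p_a+2\lambda D_a\subset P(Q_a).$$
Since $\delta r_{j-1}=r_j$, we obtain
$$F(q_1,s_a)+F(q_a,s_1)=F(q_1,s_1)+F(q_a,s_a)+(q_1-q_a)\cdot(G(s_1)-G(s_a))\le5Lr_j.$$
Both terms on the left are nonnegative.

For $d\in D_1$ we have $F(q_1\pm\lambda d,s_a)\ge0$, and hence
$$\lambda|d\cdot G(s_a)|\le F(q_1,s_a)\le5Lr_j.$$
This holds also for $a=1$. Including the summand $\delta B$ of $A_1$, we conclude that
$$\|G(s_a)-G(s_1)\|_{Q_1}\le(10L/\lambda+L)r_j\qquad(a\le N').$$

By hypothesis the bodies $G(s_a)+\frac12r_jA^\circ$ have disjoint interiors. Since $A^\circ\subset A_1^\circ$, the first $N'$ of them lie in $G(s_1)+cr_jA_1^\circ$. Therefore
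$$N'\le c\,\frac{\operatorname{vol}A_1^\circ}{\operatorname{vol}A^\circ}\le\frac c\eta.$$
The two bounds on $N'$ give $\eta^2\le c/N$. ∎

The sheets were designed to produce many such points. We obtain them by the distance-to-faces argument of Besicovitch [13].

LEMMA 3. *If $i$ is sufficiently large and $1\le j\le K$, then every $(j-1)$-cube satisfies the hypothesis of Lemma 2 with $N\ge c^{-1}(r_j^\alpha/\delta)^k$.*

*Proof.* Take $i$ so large that $\nabla g$ varies by at most $\kappa/3$, in operator norm, on the convex hull of the block. Let $Q$ be a $(j-1)$-cube. Fix $l\le k$ and put $a=(j-1)k+l$. The function $\theta(t_l/r_{j-1})$ is $0$ on a face $Q_l^0$ of $Q$ and $1$ on the opposite face $Q_l^1$.

Take $t\in Q_l^0$ and $t'\in Q_l^1$ in $r_j\mathbb Z^k$. Let $u\in U$ be a multiplier for the marked pair at $x_a(t)=(t,h_ad_a)$. Since $u\cdot g(x_a(t))=0$ and $h_a\le r_{j-1}$, we have $u\in P(Q)\subset A(Q)$.

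On the convex hull of the block, the derivative of $u\cdot g$ in the direction $(0,d_a)$ lies between $5\kappa/3$ and $7\kappa/3$. Since $x_a(t')=(t',2h_ad_a)$ belongs to $S$, it follows that
$$u\cdot G(t)\ge-\tfrac73\kappa h_a,\qquad u\cdot G(t')\le-\tfrac{10}3\kappa h_a.$$
Hence
$$\|G(t)-G(t')\|_Q\ge b,\qquad\text{where } b=\kappa^{J+1}r_{j-1}r_j^\alpha.$$

For arbitrary points of the two faces the lower bound is $b-6Lr_j$. This is at least $b/2$ for large $i$, because $j\alpha<1$ and
$$b/r_j=\kappa^{J+1}\delta^{\,j\alpha-1+\alpha/i}\longrightarrow\infty.$$

Define the continuous map $\Psi:Q\to E_k$ by
$$\Psi_l(t)=\min_{s\in Q_l^0}\|G(t)-G(s)\|_Q.$$
Its $l$th coordinate vanishes on $Q_l^0$ and is at least $b/2$ on $Q_l^1$. By the Poincaré–Miranda theorem, $\Psi(Q)\supset[0,b/2]^k$.

Choose one preimage of each point of $r_j\mathbb Z^k\cap[0,b/2]^k$. There are at least $(b/(2r_j))^k$ of these. They are separated as required, since $\|\Psi(t)-\Psi(t')\|_\infty\le\|G(t)-G(t')\|_Q$. ∎

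*Proof of Theorem 1.* Starting from the $0$-cube of the $i$th block, apply Lemmas 3 and 2 for $j=1,\dots,K$. The first body $A(Q)$ lies in $3B$, and the last contains $\delta B$. Thus
$$\delta^m\le c\prod_{j=1}^K(\delta/r_j^\alpha)^{k/2}=c\prod_{j=1}^K\delta^{\,k(1-j\alpha-\alpha/i)/2}.$$
Taking logarithms and letting $i\to\infty$ gives
$$m\ge\frac k2\sum_{j=1}^K(1-j\alpha).$$
Finally, $K<1/\alpha\le K+1$, so
$$\sum_{j=1}^K(1-j\alpha)-\frac{1-\alpha}{2\alpha}=\frac\alpha2\Big(\frac1\alpha-K\Big)\Big(K+1-\frac1\alpha\Big)\ge0.$$
This proves the theorem. ∎

## 4. Constraint Qualification in the Plane

The construction above uses two coordinates to keep the sheets from obstructing one another's normals. In the plane no coordinate is left for their oscillation, and the size does not grow.

THEOREM 3. *Let $S\subset E_2$ be nonempty and closed.*

(i) *For every modulus $\omega$, the set $S$ has an $\omega$-regular $C^1$ description of size $17$.*

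(ii) *The set $S$ has a $C^1$ description which is Lagrange regular at every point if and only if there is one modulus $\omega$ such that, for all $x\in S$, every vector of $T^*(S,x)$ is an $\omega$-normal. In that case size $17$ suffices.*

We need two lemmas. The first lets disjoint compact sets share the same constraints.

LEMMA 4. *Let $Z_1,Z_2,\dots$ be pairwise disjoint compact subsets of $S$, and let $w_i$ be a $C^1$ map into $E_p$ defined near $Z_i$. There is a bounded $C^1$ map $w:E_2\to E_p$ which, for every $i$, supports all pairs $(x,v)$ with $x\in Z_i$ that are supported by $w_i$.*

*Proof.* Off $Z_i$, approximate $w_i$ and its gradient by a smooth map and its gradient, within $\operatorname{dist}(\cdot,Z_i)^2$. Keep the values on $Z_i$. Multiply by a smooth, compactly supported cutoff which is $1$ near $Z_i$ and $0$ near $Z_1,\dots,Z_{i-1}$. The resulting map $\tilde w_i$ is $C^1$ and is smooth off $Z_i$.

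Choose $\eta_i>0$ so that $\eta_i\tilde w_i$ has $C^1$ norm at most $2^{-i}$ and is bounded by $2^{-i}\operatorname{dist}(\cdot,Z_j)^2$ for each $j<i$. Put $w=\sum\eta_i\tilde w_i$.

Near $x\in Z_i$ the earlier terms are smooth, and the later ones have sum $O(|y-x|^2)$. Hence $Rw(x,y)=\eta_iRw_i(x,y)+O(|y-x|^2)$, which suffices. ∎

For the second lemma let $\phi(s)=\max_{\xi\in\Xi}f_\xi(s)$, where $s$ is real, $\Xi$ is a compact metric space, and $f_\xi(s)$ and $f_\xi'(s)$ are jointly continuous. The one-sided derivatives $\phi'_-\le\phi'_+$ are the least and greatest slopes of the active functions. A *kink* is a point where they differ.

Suppose that $f_{\xi_i}$ is active at $s_i\downarrow t$ and that $\xi_i\to\xi$. Then $f_\xi$ is active at $t$. The inequality $f_{\xi_i}(s_i)-f_{\xi_i}(t)\ge\phi(s_i)-\phi(t)$ gives $f'_\xi(t)=\phi'_+(t)$. Thus $\phi'_\pm$ have right limit $\phi'_+(t)$ at $t$, and similarly left limit $\phi'_-(t)$. In particular, on a bounded interval only finitely many jumps exceed a given positive number.

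LEMMA 5. *On every bounded open interval $I$ there is a $C^1$ map $w:I\to E_3$ with the following property. For each $t\in I$ which is not a kink, there are $\mu\in E_3$ and $L$ such that*
$$R\phi(t,s)\ge\mu\cdot Rw(t,s)-L(s-t)^2\qquad(s\in I).$$

*Proof.* List the kinks in $I$ as $t_1,t_2,\dots$, with jumps $2a_i^2$, where $a_i>0$. If the list is infinite, then $a_i\to0$.

Choose successively intervals $I_i=(t_i-\rho_i,t_i+\rho_i)\subset I$, whose endpoints are not kinks, and put $\delta_i=2^{-i}\rho_i^2$. Take $\rho_i<1$ so small that

(a) $I_i$ contains neither $t_j$ nor an endpoint of $I_j$, for $j<i$;

(b) every kink $t_l\in I_i$ with $l\ne i$ satisfies $a_l\le a_i/2$, and $a_l\le\delta_j$ for all $j<i$.

The intervals containing a given point form a nested chain, along which $a_i$ decreases by a factor of at least $2$ at each step. Let $e(i)\in\{1,2\}$ be the parity of the number of $j\le i$ with $I_i\subset I_j$. Define the bounded numbers
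$$b_i=\sum_{j<i,\ I_i\subset I_j,\ e(j)=e(i)}a_j\operatorname{sign}(t_i-t_j).$$

Fix a smooth odd function $\chi$, supported in $[-1,1]$ and nonnegative on $[0,1]$, with $\chi'(0)=1$. Put $\chi_i(s)=\delta_i\chi((s-t_i)/\delta_i)$ and
$$w_0=\phi-\sum_i(a_i^2|\chi_i|+b_ia_i\chi_i),\qquad w_e=\sum_{e(i)=e}a_i\chi_i\quad(e=1,2).$$
The series of one-sided derivatives converge uniformly, since their tails from index $N$ on are $O(\sup_{i\ge N}a_i)$. All jumps of $\phi'$ cancel in $w_0'$. Hence $w=(w_0,w_1,w_2)$ is $C^1$.

Given $t$ which is not a kink, let $I_{i_1}\supset I_{i_2}\supset\cdots$ be its chain, possibly finite or empty. Put $\sigma_q=\operatorname{sign}(t-t_{i_q})$ and
$$\mu=\Big(1,\ \sum_{q\text{ odd}}\sigma_qa_{i_q},\ \sum_{q\text{ even}}\sigma_qa_{i_q}\Big).$$
Numbering the coordinates of $\mu$ from $0$, we have
$$\phi-\mu\cdot w=\sum_i\big[a_i^2|\chi_i|-(\mu_{e(i)}-b_i)a_i\chi_i\big].$$

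If $t\notin I_i$, the $i$th term is $O(\delta_i)$ and vanishes for $|s-t|\le\rho_i/2$. These terms therefore have sum $O((s-t)^2)$.

If $i=i_q$, then $\mu_{e(i)}-b_i=\sigma_qa_i+\epsilon_q$, where $\epsilon_q$ collects the terms with indices $q+2,q+4,\dots$. By (b), $|\epsilon_q|\le2\delta_i$. The $i$th term is
$$a_i^2(|\chi_i|-\sigma_q\chi_i)-\epsilon_qa_i\chi_i.$$
Its first part is nonnegative and vanishes at $t$. Its second part has $C^2$ norm $O(a_i)$, which is summable along the chain.

Thus $\phi-\mu\cdot w$ has a $C^2$ minorant touching it at $t$. Their derivatives at $t$ agree, and the assertion follows. ∎

*Proof of Theorem 3.* (i) Call $x\in S$ a *corner* if it has two linearly independent $\omega$-normals. If $q$ is a rational vector interior to the cone they generate, then $x$ is a strict local maximum of $q\cdot y$ on $S$. Hence there are only countably many corners.

Split the unit circle into two half-open semicircles, and fix one of them, $H$. Consider the pairs $(x,v)$ with $v\in H$ an $\omega$-normal at $x$. Restrict the constant in (1), restrict $v$ to a short closed arc in $H$, and restrict $x$ to a small closed disk. This expresses the set of these pairs as a countable union of compact families $\Lambda_i$. Let $Z_i$ be the set of points of $\Lambda_i$.

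We can arrange that, after a rotation depending on $i$ and positive rescaling, the normals in $\Lambda_i$ have the form $(p,-1)$ with $|p|\le1$. We can also arrange that they satisfy (1) with a common $L$, and that $\operatorname{diam}Z_i\le\rho/2$, where $L\omega(\rho)\le1/4$.

Write $x=(t,z)$, put $\Omega(r)=L\int_0^{6r}\omega$, and define
$$\phi_i(s)=\max_{\Lambda_i}\,[z+p(s-t)-\Omega(|s-t|)].$$
Every $y=(s,z')\in S$ within $\rho/2$ of $Z_i$ satisfies $z'\ge\phi_i(s)$. Indeed, take a pair in $\Lambda_i$ with $z'<z+p(s-t)$. Then $z'-z<|s-t|$, while (1) gives $z-z'\le|s-t|+|y-x|/4$. So $|y-x|\le3|s-t|$, and another use of (1) gives $z'\ge z+p(s-t)-\Omega(|s-t|)$.

In particular, $Z_i$ lies on the graph of $\phi_i$, and $p=\phi_i'(t)$ unless $t$ is a kink. If $t$ is not a kink, then for $y\in S$ near $x$,
$$(p,-1)\cdot(y-x)\le-R\phi_i(t,s).$$
Lemma 5 therefore provides three functions supporting every pair in $\Lambda_i$ which is not over a kink.

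The set $Z_i\setminus\bigcup_{j<i}Z_j$ is the part of $Z_i$ over an open subset of the line. Cut each component of this open set into consecutive compact intervals, and assign them alternately to two families. Doing this for all $i$ covers $\bigcup Z_i$ by two countable families, each consisting of pairwise disjoint compact sets. Lemma 4 gives three functions for each family. The two semicircles thus require twelve functions.

Suppose that $x$ is not a corner and is not a point of any $Z_i$ over a kink of $\phi_i$. It has at most one $\omega$-normal in $H$, and that normal occurs in the first $\Lambda_i$ with $x\in Z_i$. So the twelve functions support all $\omega$-normals outside a countable set of points.

At each remaining point $x$, all $\omega$-normals are supported by $y\mapsto\int_0^{2|y-x|}\omega$. Lemma 4, applied to singletons, combines these into a thirteenth function. The proposition gives size $2+2+13=17$.

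(ii) Sufficiency follows from (i). Conversely, take a $C^1$ description which is Lagrange regular everywhere. Let $\omega_N$ be the modulus of continuity of $\nabla g$ on the disk of radius $N$, and put
$$\omega(r)=r+\sum_N2^{-N}\min(1,\omega_N(r)).$$
Each $v\in T^*(S,x)$ has a multiplier $u$. For $y\in S$ near $x$,
$$v\cdot(y-x)\le-u\cdot Rg(x,y)=O\big(|y-x|\,\omega(|y-x|)\big).$$
Hence $v$ is an $\omega$-normal. ∎

Under the weaker smoothness assumed in [1], regularity for all objectives may still be unattainable.

THEOREM 4. *There is a compact $S\subset E_2$ such that no differentiable description of $S$ is Lagrange regular at every point.*

*Proof.* Let $\ell_j=4^{-j^2}$, and let $c_1,c_2,\dots$ take every positive integer value infinitely often. For a finite or infinite binary sequence $\xi$ put $t_\xi=\sum\xi_j\ell_j$. Let $S$ consist of the points $x_\xi=(t_\xi,0)$, for infinite $\xi$, and the points
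$$y_\zeta=(t_\zeta-\ell_{j+1},\ \ell_{j+1}/c_j),$$
for words $\zeta$ of length $j$ ending in $1$. This set is compact.

If $\zeta$ is a prefix of $\xi$, then $\ell_{j+1}\le|y_\zeta-x_\xi|\le4\ell_{j+1}$. Otherwise $|y_\zeta-x_\xi|\ge\ell_j/2$. Consequently $(0,1)\in T^*(S,x_\xi)$ exactly when, for each $q$, only finitely many $j$ satisfy $c_j=q$ and $\xi_j=1$. This set of sequences is not a countable union of $G_\delta$ sets [14, Section 23.A].

For a differentiable description, $(g,\nabla g)$ is a pointwise limit of continuous maps, so preimages of closed sets under it are $G_\delta$. The existence of a multiplier of norm at most $N$ for $(x,(0,1))$ is a closed condition on $(g(x),\nabla g(x))$. Hence $\{\xi:(0,1)\in M(x_\xi)\}$ is a countable union of $G_\delta$ sets. It follows that $M(x_\xi)\ne T^*(S,x_\xi)$ for some $\xi$. ∎
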